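# Exact edge of chaos in infinitely deep orthogonal networks of finite width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-width theory of the edge of chaos is an expansion in the inverse width $1/N$, and with Gaussian weights its fluctuations grow with the ratio $L/N$ of depth to width. We solve a regime in which $N\ge3$ is fixed and $L\to\infty$. We take plain $\tanh$ networks with random orthogonal weights, Gaussian biases and inputs of fixed norm, with variances $\sigma_w^2=1+2q$ and $\sigma_b^2=\beta q^3$, where $T=q^2L$ is fixed. We prove that these networks, and their response to changes of the parameters, converge to a Brownian flow of diffeomorphisms of the sphere. The edge of chaos of this limit is at

$$\beta_c=\frac{4(N+2)^2(N^2-3N-22)}{3(N^2-1)(N+4)(N+6)},$$

so it exists exactly when $N\ge7$. For $\beta>0$ it is the threshold for memory in the flow as $T\to\infty$. The ordered phase keeps the logarithm of the ratio of any two input distances for ever, with bounded mean error. The chaotic phase, and the edge itself, forget the inputs completely. For finite $T$ and $\beta>0$, width three suffices for any number of samples. With high probability at large depth, a region around the initialisation contains exact fits and no singular point of the map from parameters to output directions. With a centred and rescaled read-out, gradient descent fits any labels at a rate independent of depth, and learns any bounded regression function on the sphere. The constants in these training results depend on the data and are not explicit.

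## I. Introduction

Whether a deep network can be trained depends on the variances $\sigma_w^2$ and $\sigma_b^2$ of its initial weights and biases. At infinite width a line in this plane, the edge of chaos, separates networks that merge their inputs from networks that scatter them [2]. At finite width the line moves [3], and fluctuations accumulate from layer to layer [4].

Caesar [1] described the logarithm of the distance between two inputs as a random walk and computed the shift of the line to order $1/N$. That paper also proposed where to sit on the line. Limiting the total compression of input similarities gives a signal size $q\propto L^{-1/2}$, which is the basis of the rule Crinit. With Gaussian weights this does not reach beyond $L\sim N$: the measured information about input similarity is $\frac12\log_2(1+1.2N/L)$, and for $L>N$ the rule exceeds its own compression budget. The orthogonal networks in Table I of [1], however, lose almost no accuracy between depths 32 and 96. This suggests a question that an expansion in $1/N$ cannot answer. Does a network of fixed width, held on the compression budget, have an infinite-depth limit, and what can that limit remember and learn?

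Orthogonal weights with a small signal give well-conditioned Jacobians at infinite width [5] and have been used to train ten thousand layers [6]. At $(\sigma_w^2,\sigma_b^2)=(1,0)$ their leading $1/N$ corrections stop growing with depth [7]. Diffusion limits are known when the width grows with the depth [8], and at fixed width for residual networks [9]. Guarantees for training at a width independent of depth cover linear orthogonal networks [10] and narrow networks with a purpose-built initialisation [11].

We show that the limit exists and identify it (Theorem 1). This gives the random walk of [1] and its critical point in closed form at every width (Theorem 2), and a sharp threshold for the memory of input similarity (Theorem 3). It also shows that, from an ordinary random orthogonal initialisation, depth can replace width as the source of overparametrisation (Theorems 4 and 5).

Three ingredients come from earlier work. The limit is an isotropic Brownian flow, and once its covariance is known, its two-point analysis follows Le Jan, Baxendale and Harris, and Raimond [12]. The use of Brownian roughness to remove singular points from a control problem is due to Gassiat and Suciu [13], building on [14]. The final step of Theorem 5 is the lazy-training argument of [15]. The longer proofs are in the Supplemental Material (SM) below.

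## II. Model

### A. Networks on the compression budget

Fix $N\ge3$ and let $S$ be the unit sphere of $\mathbb R^N$. For an input $x\in S$, set

$$z^{(0)}=sO_0x,\qquad z^{(\ell)}=W^{(\ell)}\phi(z^{(\ell-1)})+b^{(\ell)},\qquad 1\le\ell\le L. \tag{1}$$

At initialisation $W^{(\ell)}=\sigma_wO_\ell$ and $b^{(\ell)}\sim\mathcal N(0,\sigma_b^2I)$. The $O_\ell$ are Haar distributed on $O(N)$, and all these variables are independent. The activation is smooth and odd, with $\phi(z)=z-z^3/3+O(z^5)$. This covers $\tanh$ and, after rescaling, erf and $\sin$.

Fix $T>0$ and $\beta\ge0$, and take

$$q=\sqrt{T/L},\quad s^2=(N+2)q,\quad \sigma_w^2=1+2q+O(q^2),\quad \sigma_b^2=\beta q^3(1+O(q)). \tag{2}$$

The mean-field edge of chaos is $\beta=4/3$, and the budget of [1] is $T\approx1$. These assumptions hold throughout.

### B. A layer as a small random step

Put $R_\ell=O_\ell\cdots O_0$, and write $z^{(\ell)}=sR_\ell u_\ell$ and $b^{(\ell)}=\sigma_bR_\ell\zeta_\ell$. The $R_\ell$ are independent Haar matrices, and the $\zeta_\ell$ are standard Gaussian vectors, independent of each other and of the $R_\ell$. Then $u_0=x$ and $u_\ell=f_\ell(u_{\ell-1})$, where

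$$f_\ell=\sigma_w\phi_\ell+(\sigma_b/s)\zeta_\ell,\qquad \phi_\ell(u)=s^{-1}R_{\ell-1}^\top\phi(sR_{\ell-1}u).$$

The maps $f_\ell$ are independent and identically distributed, and they are independent of $R_L$. Writing $\partial$ for the Euclidean gradient, Taylor expansion gives

$$f_\ell(u)=u+q(1-|u|^2)u+q\,\partial Y_\ell(u)+O(q^2), \tag{3}$$

$$Y_\ell(u)=\sqrt{\tfrac{\beta}{N+2}}\,\langle\zeta_\ell,u\rangle+\tfrac14|u|^4-\tfrac{N+2}{12}\sum_i(R_{\ell-1}u)_i^4 .$$

The radial term pulls $u$ to the sphere within about $1/q$ layers. The random term moves it along the sphere over about $1/q^2$ layers.

Let $\mathcal H_k$ be the spherical harmonics of degree $k$, and $p_k$ their zonal (Gegenbauer) polynomial, with $p_k(1)=1$. The quartic part of $Y_\ell$ has zero Laplacian. Thus $Y_\ell$ is a centred element of $\mathcal H_1\oplus\mathcal H_4$ with a rotation-invariant law.

For $\theta$ uniform on $S$, the moments $\mathbb E\theta_1^8$ and $\mathbb E\theta_1^4\theta_2^4$ are $105$ and $9$ divided by $N(N+2)(N+4)(N+6)$. Hence

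$$\operatorname{Var}\sum_i\theta_i^4=\frac{24(N-1)}{(N+2)^2(N+4)(N+6)}.$$

By rotation invariance and the addition theorem, $\mathbb E\,Y_\ell(x)Y_\ell(y)=C(\langle x,y\rangle)$ on $S$, where

$$C(c)=\frac{\beta c}{N+2}+\frac{(N-1)\,p_4(c)}{6(N+4)(N+6)},\qquad p_4(c)=\frac{(N+2)(N+4)c^4-6(N+2)c^2+3}{N^2-1}.$$

We will need the derivatives

$$C_1=C'(1)=\frac{\beta}{N+2}+\frac{2(N+2)}{3(N+4)(N+6)},\qquad C_2=C''(1)=\frac{2(N+2)(N+3)}{(N+1)(N+4)(N+6)}. \tag{4}$$

Scale orthonormal bases of $\mathcal H_1$ and $\mathcal H_4$ to obtain functions $e_j$ with $\sum_je_j(x)e_j(y)=C(\langle x,y\rangle)$. Let $V_j=\nabla e_j$ be their gradients on the sphere. With independent Brownian motions $B^j$, the Stratonovich equation

$$d\Phi_t(x)=\sum_jV_j(\Phi_t(x))\circ dB^j_t,\qquad \Phi_0(x)=x, \tag{5}$$

defines a flow of smooth diffeomorphisms of $S$. On bounded time intervals, all $C^k$ norms of the flow and its inverse have finite moments [16]. We write $\Phi_{r,t}=\Phi_t\circ\Phi_r^{-1}$. Layer $\ell$ corresponds to time $t_\ell=q^2\ell$.

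### C. Changing the parameters

Write a change of the parameters as

$$\Delta W^{(\ell)}=q^2R_\ell A_\ell R_{\ell-1}^\top,\qquad \Delta b^{(\ell)}=q^2sR_\ell a_\ell .$$

We regard $h_\ell=(A_\ell,a_\ell)$ as a step function in $\mathcal E=L^2([0,T];\mathbb R^{N\times N}\times\mathbb R^N)$, so that

$$\|h\|^2=q^{-2}\sum_\ell\big(|\Delta W^{(\ell)}|^2+s^{-2}|\Delta b^{(\ell)}|^2\big).$$

A general $h\in\mathcal E$ acts through its averages $h_\ell$ over $[t_{\ell-1},t_\ell]$. Let $F_L(h)\in C(S,\mathbb R^N)$ be the map $x\mapsto z^{(L)}/s$ computed by the modified network.

For the limit, put $P_\theta=I-\theta\theta^\top$ and

$$U_{(A,a)}(\theta)=P_\theta(A\theta+a),\qquad Z_a(\theta)=P_\theta a .$$

The pull-back of a tangent field is $\Phi^*U=(D\Phi)^{-1}(U\circ\Phi)$. Define

$$\Phi^h_t=\Phi_t\circ\Xi^h_t,\qquad \partial_t\Xi^h_t=(\Phi_t^*U_{h(t)})\circ\Xi^h_t,\qquad \Xi_0^h=\mathrm{id}. \tag{6}$$

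This adds the drift $U_{h(t)}$ to Eq. (5). It is an ordinary differential equation, so $h$ may depend on the whole initialisation, as it does after training. Finally, put $F(h)=R\,\Phi^h_T$, where $R$ is an independent Haar matrix.

## III. Results

### A. The infinite-depth limit

**Theorem 1.** *The networks of all depths and the pair $(\Phi,R)$ can be realised on one probability space so that, almost surely as $L\to\infty$:*

*(a) $F_L(0)\to R\,\Phi_T$ in $C^3(S,\mathbb R^N)$.*

*(b) $F_L\to F$ and $D_hF_L\to D_hF$ uniformly on every ball of $\mathcal E$. On each ball, $D_h^2F_L$ is bounded uniformly in all large $L$.*

The proof is in Sec. S1. The limit is a diffeomorphism, so no tangent direction is lost, however large $L/N$ becomes.

### B. The edge of chaos at every width

For a unit tangent vector $v$ at $x$, let $D_L=|\partial_vz^{(L)}|^2/s^2$. This is the factor by which the initial network multiplies a small squared distance. For two inputs of the flow, let $\varepsilon_t(x,x')=1-\langle\Phi_tx,\Phi_tx'\rangle$ be their decorrelation.

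**Theorem 2.** *(a) As $L\to\infty$, $\ln D_L$ converges in law to $\mathcal N(\mu T,\sigma^2T)$, where*

$$\mu=\frac{N-1}{N+2}(\beta_c-\beta),\qquad \beta_c=\frac{4(N+2)^2(N^2-3N-22)}{3(N^2-1)(N+4)(N+6)},$$

$$\sigma^2=\frac{4\beta}{N+2}+\frac{16(N+2)(5N+14)}{3(N+1)(N+4)(N+6)}.$$

*(b) Let $\beta>0$ and $x'\ne\pm x$, and let $t\to\infty$.*

- *If $\beta>\beta_c$, then $t^{-1}\ln\varepsilon_t\to\mu<0$ almost surely.*
- *If $\beta=\beta_c$, then $\varepsilon_t$ is null recurrent and tends to zero in probability.*
- *If $\beta<\beta_c$, then $\varepsilon_t$ converges in law to a stationary distribution on $(0,2)$.*

*Proof.* Differentiating the covariance gives, with $c=\langle x,y\rangle$,

$$\sum_jV_j(x)V_j(y)^\top=P_x\big[C'(c)I+C''(c)\,yx^\top\big]P_y .$$

The Itô drift of Eq. (5) at $\theta$ is parallel to $\theta$ by rotation invariance. Since the norm is conserved, it equals $-\frac12(N-1)C_1\theta$. Itô's formula now shows that $c=1-\varepsilon$ is a one-dimensional diffusion, with

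$$\text{drift}=-(N-1)C_1c+(N-2+c^2)C'(c)-c(1-c^2)C''(c),$$

$$\text{variance rate}=2(1-c^2)\big[C_1-cC'(c)+(1-c^2)C''(c)\big].$$

Expanding at $c=1$, the process $\varepsilon$ has drift $[(N+1)C_2-(N-3)C_1]\varepsilon+O(\varepsilon^2)$ and variance rate $4(C_1+3C_2)\varepsilon^2+O(\varepsilon^3)$. So $\ln\varepsilon$ has drift $\mu+O(\varepsilon)$ and variance rate $\sigma^2+O(\varepsilon)$, with

$$\mu=(N-5)C_2-(N-1)C_1,\qquad \sigma^2=4(C_1+3C_2).$$

Equation (4) gives the stated values.

Let $x'\to x$ in the direction $v$. Then $\sup_{t\le T}\varepsilon_t\to0$ and $\varepsilon_T/\varepsilon_0\to|D\Phi_Tv|^2$. Hence $\ln|D\Phi_Tv|^2$ has law $\mathcal N(\mu T,\sigma^2T)$, and Theorem 1(a) proves (a).

For $\beta>0$ the variance rate is positive on $(0,2)$. Write the generator of $\varepsilon$ as $\frac{d}{d\mathfrak m}\frac d{d\mathfrak s}$, with scale function $\mathfrak s$ and speed measure $\mathfrak m$. Near $\varepsilon=2$, the variable $y=2-\varepsilon$ has drift $2(N-1)\beta/(N+2)+O(y)$ and variance rate $8\beta y/(N+2)+O(y^2)$. Up to constants and relative errors $O(\varepsilon)$ or $O(y)$, the densities are therefore

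$$\mathfrak s'\sim\varepsilon^{-1-2\mu/\sigma^2},\quad \mathfrak m'\sim\varepsilon^{-1+2\mu/\sigma^2}\quad(\varepsilon\to0);\qquad \mathfrak s'\sim y^{-(N-1)/2},\quad \mathfrak m'\sim y^{(N-3)/2}\quad(y\to0). \tag{7}$$

The endpoint $2$ has infinite scale and finite speed measure. The endpoint $0$ has finite scale exactly when $\mu<0$, and finite speed measure exactly when $\mu>0$. Feller's classification [18] gives the three cases. The rate in the first case follows from the strong law for martingales. ∎

For $N\le6$ we have $\beta_c<0$, so the limit is ordered at every bias. Tamai *et al.* saw a similar absence of chaos in simulations of narrow Gaussian networks [3]. For $N=7$, $16$ and $64$, the edge is at $\beta_c=0.094$, $0.716$ and $1.157$. At large width, $\beta_c=\frac43(1-9/N+\dots)$.

For $N\ge4$, the mean of $|D\Phi_Tv|^2$ is preserved when $\mu+\sigma^2/2=0$, that is, at

$$\beta_{\rm mean}=\frac{4(N+2)^2}{3(N-3)(N+4)}>\frac43>\beta_c .$$

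The typical and mean critical points thus lie on opposite sides of the mean-field line, as argued in [1]. On the edge the accumulated variance $\sigma^2T$ is about $32T/N$ for large $N$. The compression $T$ has taken the place of the depth $L$.

### C. Memory of input similarity

The information measured in [1] concerns many pairs passing through one network, so a rescaling common to all distances does not reduce it. For two pairs $x\neq x'$ and $y\neq y'$, the relevant quantity is

$$\Lambda_t=\ln\varepsilon_t(x,x')-\ln\varepsilon_t(y,y').$$

**Theorem 3.** *Let $\beta>0$.*

*(a) If $\beta>\beta_c$, then $\Lambda_t$ converges almost surely as $t\to\infty$. Moreover $\mathbb E\sup_{t\ge0}|\Lambda_t-\Lambda_0|\le K$, where $K$ depends only on $N$ and $\beta$.*

*(b) If $\beta\le\beta_c$, let $\mathbf x$ and $\mathbf y$ be any two $n$-tuples of distinct inputs. The total variation distance between the laws of $\Phi_t(\mathbf x)$ and $\Phi_t(\mathbf y)$ tends to zero as $t\to\infty$.*

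The proof is in Sec. S3. In the ordered phase the noise of the walk grows without bound, but all except a bounded part of it is an offset shared by the pairs.

On the edge the typical infinitesimal distance is preserved, and yet the inputs are forgotten. For any four distinct inputs, exchanging the pairs in (b) shows that the probability of ranking their two similarities correctly tends to $1/2$. A finite compression budget is therefore necessary on the edge.

### D. The loss landscape

Let $\hat z_i=z^{(L)}(x_i)/|z^{(L)}(x_i)|$ be the output directions.

**Theorem 4.** *Let $\beta>0$ and $\delta>0$. Fix distinct inputs $x_1,\dots,x_n\in S$ and distinct targets $y_1,\dots,y_n\in S$. For every sufficiently large $\rho$ there are $c>0$ and $L_0$ such that, for each $L\ge L_0$, the following hold with probability at least $1-\delta$.*

*(a) Some $h$ with $\|h\|\le\rho$ gives $\hat z_i=y_i$ for all $i$.*

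*(b) At every $h$ with $\|h\|\le\rho$, the derivative of $(\hat z_1,\dots,\hat z_n)\in S^n$ with respect to the bias part of $h$ is onto, with singular values at least $c$.*

The proof is in Sec. S4. The number of samples is unrestricted, even for $N=3$. By (a), the ball is large enough to rearrange the outputs arbitrarily. By (b), the loss $\mathcal L=\frac12\sum_i\operatorname{dist}(\hat z_i,y_i)^2$ satisfies $\|\nabla_h\mathcal L\|^2\ge2c^2\mathcal L$ on this ball, wherever no output is antipodal to its target. Every such stationary point is an exact fit.

In [13] the control fields satisfy Hörmander's bracket condition. Here the bias fields generate only the finite-dimensional conformal algebra. The missing directions in (b) come from the random weights, through the cubic term of $\phi$.

### E. Gradient descent

Read out the first neuron, centred at its initial value and multiplied by a gain $\alpha$:

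$$\hat y(x)=\alpha\,\big[z_1^{(L)}(x)-z^{(L)}_{1,\rm init}(x)\big]/s .$$

Run gradient descent on $\mathcal L=\frac1{2n}\sum_i(\hat y(x_i)-y_i)^2$, over all $W^{(\ell)}$ and $b^{(\ell)}$, with the common learning rate $\eta q^2s^2/\alpha^2$.

**Theorem 5.** *Let $\beta>0$ and $\delta>0$.*

*(a) For any distinct inputs in $S$ and any real labels, there are $\eta,c,\alpha_0,L_0>0$ such that, for each $\alpha\ge\alpha_0$ and $L\ge L_0$, with probability at least $1-\delta$ the loss after $m$ steps is at most $(1-c)^m\mathcal L_0$ for all $m$.*

*(b) Let the samples be drawn independently from any distribution on $S\times[-1,1]$, with input law $\lambda$ and regression function $y^*$. There are $\eta$, $m$ and $n_0$ such that, whenever $\min(L,n,\alpha)\ge n_0$, the predictor after $m$ steps satisfies $\|\hat y-y^*\|_{L^2(\lambda)}\le\delta$ with probability at least $1-\delta$.*

*Both statements also hold when only the biases are trained.*

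The proof is in Sec. S5.

## IV. Discussion

The compression budget of [1] was obtained from measurements. With orthogonal weights it is a scaling under which a plain network of fixed width has a nonlinear, invertible infinite-depth limit. The random walk of the distance is exact in this limit, and its critical point is a rational function of the width.

The limit also separates two things usually attributed to the edge of chaos. Long-term memory of relative similarity has a sharp threshold at $\beta_c$, and the edge lies on the side that forgets. Trainability at finite $T$ holds for every $\beta>0$, including at widths that have no chaotic phase.

The results have four restrictions.

- They concern the scaling (2), and do not explain the discrepancy reported in [1] for orthogonal weights at moderate signal size.
- Theorems 2(b) and 3 take $L\to\infty$ before $T\to\infty$.
- The constants in Theorems 4 and 5 are not explicit, and may be very poor when $n$ is large compared with $N$.
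- Convergence of gradient descent is proved for a centred read-out with large gain. Without that gain, we have not shown that the iterates stay in a ball to which Theorem 4 applies.

## Supplemental Material

Below, $K$ denotes constants independent of $L$, and $\|\cdot\|_p$ is the $L^p$ norm over the randomness.

### S1. Proof of Theorem 1

A deterministic Lipschitz estimate would lose a factor $e^{KqL}=e^{K\sqrt L}$. We use cancellation to control the unmodified network between any two layers, and then express the modified network through it. For single trajectories, limits with a fast confining drift go back to [20].

**Step 1: coordinates.** Replace $\zeta_\ell$ by zero when $|\zeta_\ell|>\ln L$. This preserves rotation invariance and changes the network with probability $o(1)$. Put

$$\Psi(u)=(w,\theta)=(|u|^{-2}-1,\;u/|u|).$$

In these coordinates the fast drift is linear: $D\Psi(u)\,(1-|u|^2)u=(-2w,0)$.

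Regard $X=(w,\theta)$ as a point of $\mathbb R^{1+N}$, and put $u(X)=\theta/(|\theta|\sqrt{1+w})$. Let $\chi$ be a smooth cutoff, equal to one near $\Sigma=[-\frac14,\frac14]\times S$ and supported where $|w|<\frac12$ and $\big||\theta|-1\big|<\frac12$. With $M(w,\theta)=((1-2q)w,\theta)$, define

$$g_\ell(X)=MX+\chi(X)\big[\Psi(f_\ell(u(X)))-\Psi(u(X))+(2qw,0)\big].$$

On $\Sigma$ this is $\Psi\circ f_\ell\circ\Psi^{-1}$. By Eq. (3),

$$g_\ell(X)=MX+q\,\xi_\ell(X)+q^2r_\ell(X),\qquad \mathbb E\,\xi_\ell=0 .$$

Every $C^k$ norm of $\xi_\ell$ and $r_\ell$ is bounded by a polynomial in $|\zeta_\ell|$, uniformly in large $L$.

**Step 2: moments.** For $G_{m,n}=g_n\circ\dots\circ g_{m+1}$ we have

$$G_{m,n}(X)=M^{n-m}X+\sum_{\ell=m+1}^nM^{n-\ell}(q\xi_\ell+q^2r_\ell)(G_{m,\ell-1}(X)). \tag{8}$$

Differentiate $k\ge1$ times. The terms with $\xi_\ell$ are martingale differences $d_\ell$, and Burkholder's inequality gives $\|\sum d_\ell\|_p^2\le K\sum\|d_\ell\|_p^2$ for $p\ge2$. For the terms with $r_\ell$, use Cauchy–Schwarz and $q^2L=T$.

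The highest derivative enters linearly, $\|M\|\le1$, and $g_\ell$ is independent of $G_{m,\ell-1}$. Once all moments of the lower derivatives are bounded, we therefore get

$$\|D^kG_{m,n}(X)\|_p^2\le K+Kq^2\sum_{m\le\ell<n}\|D^kG_{m,\ell}(X)\|_p^2 .$$

Gronwall's inequality and induction on $k$ bound all these moments uniformly in $X,m,n,L$.

Let $\bar g_\ell(\theta)$ be the $\theta$-component of $g_\ell(0,\theta)$. On $S$ it equals $f_\ell/|f_\ell|$. The compositions $\bar G_{m,n}$ of these maps obey the same bounds.

**Step 3: removing the radius.** Let $|X|\le2$ and write $(w_n,\theta_n)=G_{m,n}(X)$. The first component of Eq. (8), together with $\sum_jq^2(1-2q)^{j}\le q$, gives

$$\|w_n-(1-2q)^{n-m}w\|_p\le K\sqrt q .$$

Hence $q^2\sum_\ell\|w_\ell\|_p^2\le Kq$. The difference $\delta_n=\theta_n-\bar G_{m,n}(\theta)$ satisfies

$$\|\delta_n\|_p^2\le Kq^2\sum_{m\le\ell<n}\big(\|\delta_\ell\|_p^2+\|w_\ell\|_p^2\big).$$

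By Gronwall's inequality, the error

$$E_{m,n}(X)=G_{m,n}(X)-\big((1-2q)^{n-m}w,\ \bar G_{m,n}(\theta)\big)$$

has $\|E_{m,n}(X)\|_p\le K\sqrt q$.

On the ball $|X|\le2$, for $p>N+1$, the Sobolev and interpolation inequalities give $\|E\|_{C^3}\le K\|E\|_{L^p}^{1/2}\|E\|_{W^{8,p}}^{1/2}$. With Step 2 this yields $\mathbb E\|E_{m,n}\|_{C^3}^p\le Kq^{p/4}$. There are $O(q^{-4})$ pairs $(m,n)$. Taking also $p>16$ shows that $\max_{m,n}\|E_{m,n}\|_{C^3}\to0$ in probability.

**Step 4: the flow on the sphere.** The argument of Step 2 also gives

$$\|D^k(\bar G_{0,n}-\bar G_{0,m})(\theta)\|_p\le K|t_n-t_m|^{1/2}\qquad(k\ge0).$$

By Sobolev embedding and Kolmogorov's criterion, the linear interpolations of $t_n\mapsto\bar G_{0,n}$ are tight in $C([0,T];C^3(S,\mathbb R^N))$.

On $S$ one step is $\bar g_\ell(\theta)-\theta=q\nabla Y_\ell(\theta)+O(q^2)$. Its covariance at two points is $q^2\sum_jV_j(\theta)V_j(\theta')^\top+o(q^2)$, and its fourth moment is $O(q^4)$. Its mean is parallel to $\theta$ by rotation invariance. Since $|\bar g_\ell|=1$, that mean is $-\frac12q^2(N-1)C_1\theta+o(q^2)$.

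These are the coefficients of Eq. (5). The diffusion approximation theorem [17], applied to each finite set of starting points, identifies the limit as $\Phi$.

Use Skorokhod's representation to make this convergence and that of Step 3 almost sure, with the truncation eventually inactive. Take $R_L=R$. The $C^3$ diffeomorphisms form an open set of maps $S\to S$, on which composition and inversion are continuous. So for large $L$ we may write $\bar G_{m,n}=\bar G_{0,n}\circ\bar G_{0,m}^{-1}$, and we obtain

$$\max_{m\le n}\big\|G_{m,n}-\big((1-2q)^{n-m}w,\ \Phi_{t_m,t_n}(\theta)\big)\big\|_{C^3(\Sigma)}\to0 . \tag{9}$$

In particular, trajectories started at $w=0$ stay in $\Sigma$, where the cutoff has no effect. This proves (a).

**Step 5: modified parameters.** The rest is deterministic, and constants may depend on the realisation. Let $\|h\|\le\rho$ and $y_\ell=q^2h_\ell$. Then $\sum|y_\ell|\le\sqrt T\rho$ and $\sum|y_\ell|^2\le q^2\rho^2$.

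For $y=(A,a)$, the modified layer is $g_\ell(X;y)=\Psi(f_\ell(u)+A\phi_\ell(u)+a)$. On $\Sigma$ and for small $y$, it converges in $C^3$ to $\Psi(u+Au+a)$, uniformly in $\ell$. Let $X_n=(w_n,\theta_n)$ now denote the modified trajectory from $X_0=(0,x)$. As long as $|w_\ell|\le\frac18$ for $\ell<n$, telescoping gives

$$X_n=G_{0,n}(X_0)+\sum_{\ell\le n}\Gamma_{\ell,n}(X_{\ell-1},y_\ell), \tag{10}$$

$$\Gamma_{\ell,n}(X,y)=G_{\ell,n}(g_\ell(X;y))-G_{\ell,n}(g_\ell(X;0)).$$

By Eq. (9), the maps $\Gamma_{\ell,n}$ are uniformly bounded in $C^3$. For $|y|\le q\rho$ they satisfy

$$\Gamma_{\ell,n}(X,y)=\Big((1-2q)^{n-\ell}O(|y|),\ \ D\Phi_{t_\ell,t_n}(\theta)U_y(\theta)+O(|w||y|)\Big)+o(1)|y| .$$

Cauchy–Schwarz in the first component of Eq. (10) gives $|w_n|\le o(1)+K\rho\sqrt q$. By induction, Eq. (10) holds for all $n$, and $\max_n|w_n|\to0$. The second component is then

$$\theta_n=\Phi_{t_n}(x)+\sum_{\ell\le n}\int_{t_{\ell-1}}^{t_\ell}D\Phi_{t_\ell,t_n}(\theta_{\ell-1})\,U_{h(r)}(\theta_{\ell-1})\,dr+o(1).$$

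Differentiating $r\mapsto\Phi_t(\Xi_r^h(x))$ shows that $\vartheta_t=\Phi^h_t(x)$ satisfies

$$\vartheta_t=\Phi_t(x)+\int_0^tD\Phi_{r,t}(\vartheta_r)\,U_{h(r)}(\vartheta_r)\,dr .$$

The paths $\vartheta$ are equicontinuous over $x\in S$ and $\|h\|\le\rho$. Subtracting the two equations gives

$$|\theta_n-\vartheta_{t_n}|\le o(1)+K\sum_{\ell\le n}|y_\ell|\,|\theta_{\ell-1}-\vartheta_{t_{\ell-1}}| .$$

Gronwall's inequality proves that $F_L\to F$ uniformly on the ball.

Since $\Gamma_{\ell,n}(X,0)=0$, the first two $X$-derivatives of $\Gamma_{\ell,n}$ are $O(|y|)$. Differentiate Eq. (10) along a unit direction in $\mathcal E$, denoting the derivative by a dot:

$$|\dot X_n|\le K\sum_{\ell\le n}\big(|y_\ell||\dot X_{\ell-1}|+|\dot y_\ell|\big),$$

$$|\ddot X_n|\le K\sum_{\ell\le n}\big(|y_\ell||\ddot X_{\ell-1}|+|y_\ell||\dot X_{\ell-1}|^2+|\dot y_\ell||\dot X_{\ell-1}|+|\dot y_\ell|^2\big).$$

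Gronwall's inequality bounds both derivatives. Finally, for $0<\tau\le1$, Taylor's formula gives

$$\|D_hF_L-D_hF_{L'}\|\le\frac2\tau\sup\|F_L-F_{L'}\|+K\tau,$$

where the supremum is over the ball of radius $\rho+1$. So the derivatives converge uniformly, and their limit is $D_hF$. ∎

### S2. The vector fields generated by a layer

The following lemma is a spherical form of the maximality of the conformal algebra [21]. We include a direct proof.

**Lemma 1.** *Let $\mathcal V$ be a linear space of polynomial tangent fields on $S$ that contains every $Z_a$ and is stable under every $[Z_a,\cdot\,]$. If it contains $\nabla f$ for one nonzero $f\in\mathcal H_k$ with $k\ge2$, then it contains all polynomial tangent fields.*

*Proof.* Put $l_a(\theta)=\langle a,\theta\rangle$. Then $Z_a=\nabla l_a$, and the Hessian of $l_a$ is $-l_a$ times the identity. Hence

$$[Z_a,\nabla f]=\nabla(Z_af+2l_af)-2fZ_a . \tag{11}$$

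In particular, $[Z_a,Z_b]=l_aZ_b-l_bZ_a$, and these fields span the infinitesimal rotations $\Omega$. So $\mathcal V$ contains every $\Omega$, and by the Jacobi identity it is stable under $[\Omega,\cdot\,]$.

Since $[\Omega,\nabla f]=\nabla(\Omega f)$, the space $\mathcal P=\{f:\nabla f\in\mathcal V\}$ is rotation invariant. The $\mathcal H_k$ are irreducible and inequivalent, so $\mathcal P$ is a sum of some of them.

Suppose that $\mathcal H_k\subset\mathcal P$ with $k\ge2$, and let $|a|=1$. Then

$$[Z_a,\nabla p_k(l_a)]=Q(l_a)Z_a,\qquad Q(t)=(1-t^2)p_k''(t).$$

The $p_j'$ are orthogonal polynomials for the weight $(1-t^2)^{(N-1)/2}$. Integration by parts shows that $Q$ is orthogonal to all polynomials of degree at most $k-3$. By parity,

$$Q=c_+p_{k+1}'+c_-p_{k-1}' .$$

Here $c_+\ne0$ because $Q$ has degree $k$. Also $c_-\ne0$, because $Q(1)=0$ and $p_{k+1}'(1)>0$. Thus $\mathcal H_{k\pm1}\subset\mathcal P$.

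It follows that $\mathcal P$ contains all polynomials. Equation (11) then gives $fZ_a\in\mathcal V$ for all $f$ and $a$, and these fields span the polynomial tangent fields. ∎

Let $\mathcal M$ be the manifold of $n$-tuples of distinct points of $S$. It is connected because $N\ge3$, and polynomial fields span each of its tangent spaces. By Lemma 1, two families satisfy the bracket condition on $\mathcal M$:

- the fields $V_j$, when $\beta>0$;
- the fields $U_{(A,a)}$, since symmetric traceless matrices $A$ give $\nabla\mathcal H_2$.

### S3. Proof of Theorem 3

The mechanism is that the chords of a small cluster align, and aligned chords receive the same noise.

**Alignment.** Follow finitely many points, with diameter $d_t$. For two pairs among them, let $v_t,v_t'$ be the unit chord vectors, and let $\omega_t=|v_t\wedge v_t'|$ be the sine of their angle. We claim that there is $\nu\in(0,1]$ such that, for all starting points and all $t$,

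$$\mathbb E\int_0^t\omega_r^2\,dr\le K+K\,\mathbb E\int_0^td_r^{\nu}\,dr . \tag{12}$$

First transport two independent tangent vectors $v,v'$ at one point by $D\Phi_t$, and let $\tilde\omega_t$ be the sine of their angle. Then

$$\ln\tilde\omega_t=\ln|D\Phi_tv\wedge D\Phi_tv'|-\ln|D\Phi_tv|-\ln|D\Phi_tv'| .$$

Each term has bounded variance rate. Each also has constant drift, because $O(N)$ is transitive on tangent lines and on tangent planes.

We evaluate the total drift at an orthonormal pair. There the cosine of the angle vanishes and has variance rate $4\sum_j(\operatorname{Hess}e_j(v,v'))^2=4C_2$. The drift of $\ln\tilde\omega=\frac12\ln(1-\cos^2)$ is therefore $-2C_2<0$. For small $\nu$ it follows that $\mathbb E\tilde\omega_1^\nu\le\varrho\,\tilde\omega_0^\nu$, with $\varrho<1$.

Now replace the two chords by unit tangent vectors at one of the points, at distance $O(d_0)$ from them. This changes the sine by $O(d_0)$ at time $0$. At time $1$ it changes the sine by at most $K\|\Phi_1\|_{C^2}\|\Phi_1^{-1}\|_{C^1}d_0$. The Markov property gives

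$$\mathbb E\,\omega_{t+1}^\nu\le\varrho\,\mathbb E\,\omega_t^\nu+K\,\mathbb E\,d_t^\nu .$$

Integrating in time and using $\omega^2\le\omega^\nu\le1$ proves Eq. (12).

For a pair $x,x'$ with unit chord $v$, the coefficient of $dB^j$ in $d\ln\varepsilon$ is

$$\frac{2\langle v,V_j(x)-V_j(x')\rangle}{|x-x'|}=2\langle v,DV_j(x_0)v\rangle+O(d), \tag{13}$$

where $x_0$ is any one of the points. The main term is even in $v$. So the coefficients of two pairs differ by $O(\omega+d)$.

**Ordered phase.** Here $\mathfrak s(0)$ is finite, and the Green function of $\varepsilon$ with respect to $\mathfrak m$ is at most $\mathfrak s(\varepsilon)-\mathfrak s(0)$. By Eq. (7),

$$\mathbb E\int_0^\infty\varepsilon_t^{\nu/2}\,dt\le\int_0^2\big(\mathfrak s(\varepsilon)-\mathfrak s(0)\big)\,\varepsilon^{\nu/2}\,d\mathfrak m<\infty .$$

The bound is uniform in the starting point, and extends to antipodal pairs by Fatou's lemma. Summing over pairs gives $\mathbb E\int_0^\infty d_t^\nu\,dt\le K$.

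The drift of $\Lambda_t$ is $O(d_t^2)$, since the two terms $\mu$ cancel. By Eqs. (12) and (13), its martingale part has expected total quadratic variation at most $K$. Martingale convergence and Doob's inequality prove (a).

**Recurrence for $\beta\le\beta_c$.** Assume $n\ge2$, since the case $n=1$ follows from it. We show that the $n$-point motion, started without antipodal pairs, spends infinite expected time in some compact subset of $\mathcal M$. For $\beta<\beta_c$ this holds because each pair is positive recurrent; compare [22].

Let $\beta=\beta_c$ and put $g(\varepsilon)=\varepsilon^{\nu/2}$, which is $\mathfrak m$-integrable. Define an increasing function $\psi$ by

$$\psi'(\varepsilon)=\mathfrak s'(\varepsilon)\int_\varepsilon^2g\,d\mathfrak m .$$

Then $\psi(\varepsilon_t)$ has drift $-g(\varepsilon_t)$. By Eq. (7), $\varepsilon\psi'(\varepsilon)=c_0+O(g(\varepsilon))$ on $(0,2)$, with $c_0>0$. In particular $\psi(0+)=-\infty$.

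Subscripts max and min will refer to the extremes over all pairs. Put $I_t=\mathbb E\int_0^tg_{\max}\,dr$. Each pair is recurrent, so $I_t\to\infty$.

For two pairs with decorrelations $\varepsilon,\varepsilon'$, let $\Delta=\psi(\varepsilon)-\psi(\varepsilon')$. By Eqs. (12) and (13), the expected quadratic variation of $\Delta$ up to time $t$ is at most $K(1+I_t)$. Apply Itô's formula to $\Delta^2\ge0$ to obtain

$$\mathbb E\int_0^t\big(\psi(\varepsilon)-\psi(\varepsilon')\big)\big(g(\varepsilon)-g(\varepsilon')\big)\,dr\le K(1+I_t),$$

where $K$ now depends on the starting points. The integrand is nonnegative, because $\psi$ and $g$ both increase. Summing over all choices of two pairs gives

$$\mathbb E\int_0^t(\psi_{\max}-\psi_{\min})(g_{\max}-g_{\min})\,dr\le K(1+I_t). \tag{14}$$

Now split $I_t$ into three parts, for large $t$.

1. The ratio limit theorem for recurrent diffusions [18] says that ratios of expected time integrals of bounded $\mathfrak m$-integrable functions tend to the ratios of their $\mathfrak m$-integrals. Apply it to $g\mathbf 1_{\varepsilon\le\eta_1}$ and $g$, for each pair. For small $\eta_1$, the times with $\varepsilon_{\max}\le\eta_1$ contribute at most $I_t/4$.

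2. If $\varepsilon_{\max}>\eta_1$ and $\varepsilon_{\min}<\eta_2$, with $\eta_2$ small, the integrand in Eq. (14) is at least $\frac12(\psi(\eta_1)-\psi(\eta_2))\,g_{\max}$. Since $\psi(0+)=-\infty$, we can choose $\eta_2$ so that these times also contribute at most $I_t/4$.

3. At all remaining times the configuration lies in the compact set $\{\varepsilon_{\min}\ge\eta_2\}$. They contribute at least $I_t/2$, which tends to infinity.

**Forgetting.** Consider the $n$-point motion at integer times. The bracket condition of Sec. S2 and Hörmander's theorem make this chain strong Feller. By Chow's theorem and the support theorem [17], one step reaches every nonempty open set with positive probability. The chain is therefore irreducible and aperiodic, and compact sets are petite [19].

The chain has infinite expected occupation of a slightly larger compact set, so it is recurrent. The probability of visiting a given set of positive measure infinitely often is harmonic, hence continuous. It equals one almost everywhere, hence everywhere. Thus the chain is Harris recurrent.

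Orey's theorem [19] states that, for an aperiodic Harris recurrent chain, the laws from any two starting points merge in total variation. This distance is nonincreasing in $t$, which proves (b). ∎

### S4. Proof of Theorem 4

Variation of constants in Eq. (6) gives

$$D_hF(h)\,k=R\,D\Phi_T^h\int_0^T(\Phi_t^h)^*U_{k(t)}\,dt . \tag{15}$$

**Lemma 2.** *Let $\beta>0$. Almost surely, the following holds for every $h\in\mathcal E$, every nonempty open interval $I\subset[0,T]$ and every continuous linear functional $\pi$ on continuous tangent fields. If $\pi((\Phi_t^h)^*Z_a)=0$ for all $t\in I$ and all $a$, then $\pi=0$.*

*Proof.* For a polynomial field $U$, Itô's formula for pull-backs [16] reads

$$d\,\Phi_t^*U=\sum_j\Phi_t^*[V_j,U]\,dB^j_t+\tfrac12\sum_j\Phi_t^*[V_j,[V_j,U]]\,dt .$$

Freeze the stochastic integrand at time $t$. The remainder over $[t,t+\tau]$, and its first spatial derivatives, are $O(\tau)$ in every $L^p$. By Sobolev embedding and Borel–Cantelli, the remainder is almost surely $o(\sqrt\tau)$ in $C^0$ along $\tau=2^{-k}$.

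Along the same sequence, the vectors $\tau^{-1/2}(B_{t+2\tau}-B_{t+\tau})$ are independent standard Gaussians, so they are almost surely dense. Fix a realisation for which both facts hold for all rational $t$ and all polynomial $U$. This choice does not involve $h$ or $\pi$.

Put $\pi_t(U)=\pi((\Xi_t^h)^*\Phi_t^*U)$. Over a time $\tau$, the map $\Xi^h$ changes in $C^1$ by $O(\int_t^{t+\tau}|h|)$, which is $o(\sqrt\tau)$ because $h\in L^2$. Hence

$$\pi_{t+\tau}(U)-\pi_t(U)=\sum_j\pi_t([V_j,U])\,(B^j_{t+\tau}-B^j_t)+o(\sqrt\tau).$$

Let $\mathcal V$ consist of the polynomial fields with $\pi_t(U)=0$ on $I$. For $U\in\mathcal V$, subtract the last equation at $\tau$ from the one at $2\tau$. Density of the normalised increments forces $\pi_t([V_j,U])=0$ at rational $t\in I$, and then on all of $I$ by continuity.

So $\mathcal V$ is stable under brackets with $\nabla\mathcal H_1$ and $\nabla\mathcal H_4$. It contains the $Z_a$, hence the rotations $\Omega$. It therefore contains $[\nabla f,\Omega]=-\nabla(\Omega f)$ for $f\in\mathcal H_4$, and some of these fields are nonzero. By Lemma 1, $\mathcal V$ contains all polynomial fields. These are dense and pull-back is invertible, so $\pi=0$. ∎

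We now prove the two statements almost surely for large $L$, on the probability space of Theorem 1, with random constants. Replacing these constants by deterministic ones costs at most $\delta$ in probability.

*Part (b).* Suppose that the limit $F$ admits no lower bound on the ball. Then there are $h_m$ in the ball, and unit covectors at the outputs, whose gradients with respect to the biases tend to zero. Pass to a subsequence along which the covectors converge and $h_m\to h$ weakly.

The flows $\Xi^{h_m}$ are equicontinuous in time and bounded in $C^2$. Equation (6) is linear in $h$ and has a unique solution. By Arzelà–Ascoli, $\Xi^{h_m}\to\Xi^h$ in $C([0,T];C^1)$.

By Eq. (15), the limiting covector composed with $R\,D\Phi^h_T$ is a nonzero functional that annihilates every $(\Phi_t^h)^*Z_a$. This contradicts Lemma 2. Theorem 1(b) transfers the resulting lower bound to large $L$.

*Part (a).* Put $\mathbf x^*=\Phi_T^{-1}(R^\top\mathbf y)$. For controls $k$ supported in $[T/2,T]$, Lemma 2 shows that $k\mapsto\Phi_T^k(\mathbf x^*)$ has a surjective derivative at $0$. By the implicit function theorem, every configuration near $\mathbf x^*$ is sent to $R^\top\mathbf y$ by some such $\Phi_T^k$.

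By Chow's theorem and Sec. S2, some bounded control $h$ on $[0,1]$ steers the noise-free system $\dot\theta=U_{h(t)}(\theta)$ from $\mathbf x$ to $\mathbf x^*$. Compress it to $h^\tau(t)=\tau^{-1}h(t/\tau)$ on $[0,\tau]$. Since $\Phi_t\to\mathrm{id}$ in $C^2$ as $t\to0$, we have $\Xi_\tau^{h^\tau}(\mathbf x)\to\mathbf x^*$ as $\tau\to0$.

For small $\tau$ and suitable $k$, the control $h^*=h^\tau+k$ therefore satisfies $F(h^*)(x_i)=y_i$ for all $i$. The derivative at $h^*$ is onto by (b). Theorem 1(b) and the inverse function theorem give an exact solution near $h^*$ for every large $L$. ∎

### S5. Proof of Theorem 5

Let $\lambda$ be the empirical input law in (a), and the population input law in (b). Let $J_L(h):\mathcal E\to L^2(\lambda)$ be the derivative of the first component of $F_L$, and let $J$ be the limit of $J_L(0)$. Let $\Pi$ be the projection onto the bias part of $h$.

We first show that $J\Pi J^*$ is injective. If $\Pi J^*r=0$, then Eq. (15) and Lemma 2 show that $r(x)P_{\Phi_Tx}R^\top\mathbf e_1=0$ for $\lambda$-almost every $x$, where $\mathbf e_1$ is the first coordinate vector. Since $R$ is an independent Haar matrix, almost surely this projection is nonzero for $\lambda$-almost every $x$. Thus $r=0$.

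In the variable $h$, one step of gradient descent is

$$h\mapsto h-\eta\alpha^{-2}\,\Pi_L\nabla_h\mathcal L,\qquad \Pi_L(A,a)=(s^2A,a).$$

With frozen weights, take $\Pi_L=\Pi$. In both cases $\Pi\le\Pi_L\le I$ for large $L$, and $\Pi_L\to\Pi$.

*Part (a).* Here $L^2(\lambda)$ is finite dimensional. By Theorem 1, there are $c_1,K>0$ such that, for large $L$ and with probability at least $1-\delta$:

- $J_L(0)\Pi_LJ_L(0)^*\ge c_1$;
- $J_L$ is bounded by $K$ and is $K$-Lipschitz on the unit ball.

Take $\eta=K^{-2}$ and $\rho=c_1/(4K^2)$. One step multiplies the residual $r=\hat y-y$ by $I-\eta\bar J\,\Pi_LJ_L(h)^*$, where $\bar J$ is the average of $J_L$ along the step. Within the ball of radius $\rho$, the operator $\bar J\,\Pi_LJ_L(h)^*$ differs from its value at zero by at most $2K^2\rho=c_1/2$. So the residual contracts by the factor $1-\eta c_1/2$.

Each step has length at most $\eta K\|r\|/\alpha$. The total length is therefore at most $2K\|r_0\|/(c_1\alpha)$, and $r_0=-y$ does not depend on $\alpha$. For large $\alpha$ this length is below $\rho$. By induction the iterates stay in the ball, which proves (a).

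*Part (b).* Let $j(x)\in\mathcal E$ represent the functional $k\mapsto(Jk)(x)$. It is bounded in $x$. Write $k_m=\alpha h_m$, where $h_m$ is the iterate after $m$ steps. By Theorem 1(b), for bounded $k_m$ and as $L,\alpha\to\infty$, the predictor is $\langle k_m,j(x)\rangle+o(1)$ uniformly in $x$, and

$$k_{m+1}=k_m-\frac\eta n\sum_i\big(\langle k_m,j(x_i)\rangle-y_i\big)\,\Pi j(x_i)+o(1).$$

By the law of large numbers in Hilbert space, the sample means of $j\otimes j$ and $yj$ converge to their expectations. So for fixed $m$, as $\min(L,n,\alpha)\to\infty$,

$$\hat y-y^*\to-(I-\eta J\Pi J^*)^m\,y^*\qquad\text{in }L^2(\lambda),\text{ in probability.}$$

Choose $\eta$ so that $\eta\|J\|^2\le1$ with probability at least $1-\delta/3$. On this event, injectivity and the spectral theorem show that the right-hand side tends to zero as $m\to\infty$. Choose $m$ so that its norm is at most $\delta/2$ with probability at least $1-2\delta/3$. Then take $n_0$ large. ∎

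## References

[1] A. Caesar, Finite-width shift of the edge of chaos in deep neural networks, arXiv:2611.06582.

[2] B. Poole *et al.*, Exponential expressivity in deep neural networks through transient chaos, NeurIPS (2016); S. Schoenholz *et al.*, Deep information propagation, ICLR (2017).

[3] K. Tamai *et al.*, Universal scaling laws of absorbing phase transitions in artificial deep neural networks, arXiv:2307.02284.

[4] B. Hanin and M. Nica, Products of many large random matrices and gradients in deep neural networks, Commun. Math. Phys. **376** (2020).

[5] J. Pennington, S. Schoenholz and S. Ganguli, The emergence of spectral universality in deep networks, AISTATS (2018).

[6] L. Xiao *et al.*, Dynamical isometry and a mean field theory of CNNs, ICML (2018).

[7] H. Day, Y. Kahn and D. A. Roberts, arXiv:2310.07765; M. Guillen and J. E. Gerken, arXiv:2605.06563; A. Combette, N. Pustelnik and A. Venaille, arXiv:2608.08350.

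[8] M. Li, M. Nica and D. Roy, The neural covariance SDE, NeurIPS (2022).

[9] S. Hayou, On the infinite-depth limit of finite-width neural networks, TMLR (2023).

[10] W. Hu, L. Xiao and J. Pennington, Provable benefit of orthogonal initialization in optimizing deep linear networks, ICLR (2020).

[11] J. Lee, J. Y. Choi, E. K. Ryu and A. No, Neural tangent kernel analysis of deep narrow neural networks, arXiv:2202.02981.

[12] Y. Le Jan, On isotropic Brownian motions, Z. Wahrsch. Verw. Gebiete **70** (1985); P. Baxendale and T. Harris, Isotropic stochastic flows, Ann. Probab. **14** (1986); O. Raimond, Flots browniens isotropes sur la sphère, Ann. Inst. H. Poincaré Probab. Statist. **35** (1999).

[13] P. Gassiat and F. Suciu, A gradient flow on control space with rough initial condition, arXiv:2407.11817.

[14] M. Hairer and N. Pillai, Ann. Probab. **41** (2013); P. Friz and A. Shekhar, Doob–Meyer for rough paths, Bull. Inst. Math. Acad. Sin. **8** (2013).

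[15] L. Chizat, E. Oyallon and F. Bach, On lazy training in differentiable programming, NeurIPS (2019).

[16] H. Kunita, *Stochastic Flows and Stochastic Differential Equations* (Cambridge, 1990).

[17] D. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes* (Springer, 1979), Ch. 11; On the support of diffusion processes, Proc. Sixth Berkeley Symp. (1972).

[18] K. Itô and H. P. McKean, *Diffusion Processes and Their Sample Paths* (Springer, 1965).

[19] S. Meyn and R. Tweedie, *Markov Chains and Stochastic Stability* (Springer, 1993), Chs. 6, 8, 9 and 18.

[20] G. Katzenberger, Solutions of a stochastic differential equation forced onto a manifold by a large drift, Ann. Probab. **19** (1991).

[21] F. Boniver and P. Lecomte, A remark about the Lie algebra of infinitesimal conformal transformations of the Euclidean space, Bull. London Math. Soc. **32** (2000).

[22] D. Dolgopyat, V. Kaloshin and L. Koralov, Sample path properties of the stochastic flows, Ann. Probab. **32** (2004).
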